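# On the Dirty Paper Channel with Unknown Fine-Grained Fading Dirt

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the dirty paper channel in which the state is multiplied by fast fading that neither terminal knows. Rini and Shamai showed that capacity exceeds the rate of Costa pre-coding against the mean fading by at most $D+O(1)$, where $D$ is the non-Gaussianity of the fading. We determine how far the coefficient of $D$ can be lowered for *fine-grained* fading. This means bounded fading whose density is at most $K$ and has bounded averages on intervals of length $K^{-\gamma}$, for a large absolute constant $\gamma$. For such fading the excess is at most $(\frac13+\epsilon)D+\epsilon\log V+O(1)$, uniformly in the SNR, where $V$ is the total variation of the density. The constant $\frac13$ is optimal: for some fine-grained densities with $\log V=O(D)$, a multiplicative pre-coder gains $D/3-O(1)$ at high SNR. For other fine-grained densities the excess is bounded, yet it reaches $D/2-O(1)$ at high SNR once the receiver is told the fading.

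## I. Introduction

Gel'fand and Pinsker [1] found the capacity of a memoryless channel whose state is known in advance to the transmitter. Costa [2] showed that, with Gaussian noise, an additive state causes no rate loss. His scheme requires the gain with which the state reaches the receiver.

Rini and Shamai [3] let this gain be an i.i.d. fading process. When neither terminal observes the fading, they pre-code against its mean and prove that no scheme does better by more than $D+O(1)$. Here $D$ is the entropy deficit of the fading relative to a Gaussian. For large $D$, they identify the lack of a tighter outer bound as the obstacle to progress. The later study [4] assumes that the receiver knows the fading. So does the aligned image sets bound of Davoodi and Jafar [5], in which the logarithm of the peak fading density also appears with coefficient one.

The quantity $D$ can be large because the fading concentrates near a few values. It can also be large because the fading looks smooth at coarse resolution but lives on a sparse set of very short intervals. We study this second case, in which no single fading value is likely enough to pre-code against.

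We show that the transmitter can nevertheless gain one third of $D$, and no more, up to the error terms in Th. III.1. The outer bound combines a structure theorem for pre-coders with the two-ends Furstenberg inequality of Wang and Wu [6]. The inner bound performs modulo pre-coding on the logarithm of the output.

Sec. II gives the model and the results we use. Sec. III treats the channel without fading knowledge, Sec. IV adds receiver side information, and Sec. V concludes. Proofs are in the appendices.

## II. Dirty Paper Channel with Fine-Grained Fading Dirt

The channel output is
$$Y_i=X_i+cA_iS_i+Z_i,$$
where $c\ge1$ and the input has power at most $P$. The sequences $S,Z,A$ are i.i.d. and mutually independent, with $S_i,Z_i\sim\mathcal N(0,1)$ and $\operatorname{Var}A_i=1$. The transmitter knows $S$ non-causally and does not know $A$. We write $\mathcal C$ for the capacity when the receiver does not know $A$, and $\mathcal C_{\rm RCSI}$ when it does. Rates are in bits.

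If $A$ has a density $f$, let $V\le\infty$ be the total variation of $f$ on $\mathbb R$. Put
$$R^{\rm IN}=\tfrac12\log\Big(1+\frac{P}{1+c^2}\Big),\qquad D=\tfrac12\log(2\pi e)-h(A).$$
In the notation of [3], $D=-\frac12\log\alpha$.

**Definition 1. Fine-grained fading.** Let $K\ge2$. The fading is *$(b,K,\gamma)$-fine* if $|A|\le b$, $f\le K$, and
$$\mathbb P[A\in I]\le b|I|\quad\text{for every interval of length } |I|\ge K^{-\gamma}.$$

### A. Related Results

**Gel'fand–Pinsker channel.** By [1] and its standard extension to power-constrained real channels,
$$\mathcal C=\sup\ I(U;Y)-I(U;S).\tag{1}$$
The supremum is over $P_{U|S}$ and functions $X=x(U,S)$ with $\mathbb EX^2\le P$. Replacing $Y$ by $(Y,A)$ gives $\mathcal C_{\rm RCSI}$.

**Fast fading dirt.** The bounds of [3, Sec. III] give
$$R^{\rm IN}\le\mathcal C\le R^{\rm IN}+D+O(1).\tag{2}$$

**Incidences of lines.** A *shading* $G(\ell)$ of a line $\ell$ is a union of $\delta$-balls centred on $\ell$. The following theorem builds on the Furstenberg set estimate of Orponen–Shmerkin and Ren–Wang [7].

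**Theorem II.1. Two-ends Furstenberg inequality [6, Th. 2.1].** *Let $0<\epsilon_2<\epsilon_1<1$ and $\epsilon>0$. Consider lines in the plane with $\delta$-separated directions and shadings in the unit ball, each of area at least $\lambda\delta$. Suppose every $\delta\times\delta^{\epsilon_1}$ tube along $\ell$ contains at most a fraction $C\delta^{\epsilon_2}$ of $G(\ell)$. Then*
$$\Big|\bigcup_\ell G(\ell)\Big|\ge \kappa\,\delta^{\epsilon+\epsilon_1/2}\lambda^{1/2}\sum_\ell|G(\ell)|,$$
*where $\kappa>0$ depends only on $\epsilon,\epsilon_1,\epsilon_2,C$.*

By rescaling, the theorem also applies to $\delta$-separated slopes in $[1,2]$ and shadings in any ball of radius 10.

## III. The Channel without Fading Knowledge

Our main result lowers the coefficient of $D$ in (2).

**Theorem III.1. Outer bound for fine-grained fading.** *There is an absolute constant $\gamma$ with the following property. If $A$ is $(b,K,\gamma)$-fine, then for all $\epsilon>0$, $P>0$ and $c\ge1$,*
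$$\mathcal C\le R^{\rm IN}+\Big(\frac13+\epsilon\Big)D+\epsilon\log\min\{c,V\}+C_{\epsilon,b},\tag{3}$$
*where $C_{\epsilon,b}$ depends only on $\epsilon$ and $b$.*

*Proof:* See Apps. A and B.

The constant $\frac13$ cannot be lowered, however large $\gamma$ is taken.

**Theorem III.2. Inner bound by multiplicative pre-coding.** *There is an absolute constant $b$ such that, for each $\gamma\ge1$, there is a sequence of $(b,K,\gamma)$-fine laws with $D\to\infty$ and $\log V=O_\gamma(D)$ for which*
$$\mathcal C\ge R^{\rm IN}+\frac D3-O(1)\qquad\text{whenever } P\ge c^2\ge N^2 .$$
*Here $K$ and the threshold $N$ vary along the sequence, and $\log N=O_\gamma(D)$.*

*Proof:* See App. C.

With $\gamma$ as in Th. III.1, these laws therefore satisfy
$$\sup_{P>0,\;c\ge1}\big(\mathcal C-R^{\rm IN}\big)=\Big(\frac13+o(1)\Big)D.$$

Informally, a pre-coder assigns to each state $s$ a line $a\mapsto x(s)+sa$. To gain $\log m$ bits, these lines must overlap $m$-fold above the typical fading value. Th. II.1 confines such values to a set of density about $m^{-2}$. A receiver that does not know $a$ also needs the overlaps to occur at the *same* output values for every $a$. This costs another factor $m$, so that $D\approx3\log m$.

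**Remark. The role of Definition 1.** Some hypothesis at coarse scales is needed. Let $A$ be uniform on two intervals of length $1/K$ near $\pm1$, so that $D=\log K+O(1)$. For $P\ge c^2\ge K^2$, pre-coding modulo $c$ against the value $+1$ gains $\log K-O(1)$ bits on half of the channel uses. Not knowing the sign of $A$ costs at most one bit, so the gain is at least $D/2-O(1)$.

The same arguments apply to a single singular fading law.

**Corollary III.3. Pre-log for fractal fading.** *Let $0<d<1$, and let $A$ be bounded with $\mathbb P[A\in I]=O(|I|^d)$ for all intervals $I$. Along $P=c^2$,*
$$\limsup_{P\to\infty}\frac{\mathcal C}{\frac12\log P}\le\frac{1-d}{3}+\gamma(1-d)^2,$$
*with $\gamma$ an absolute constant. For some such law, the left side is at least $(1-d)/4$.*

*Proof:* See App. D.

## IV. The Channel with Receiver Side Information

The bound (3) fails when the receiver knows the fading. It fails even for laws under which the inner bound of [3] is approximately optimal without that knowledge.

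**Theorem IV.1. The value of receiver side information.** *There is an absolute constant $b$ such that, for each $\gamma\ge1$, there is a sequence of $(b,K,\gamma)$-fine laws with $D\to\infty$ and $\log V=O_\gamma(D)$ for which*
$$\mathcal C\le R^{\rm IN}+O(1)\qquad\text{for all }P>0,\ c\ge1,$$
$$\mathcal C_{\rm RCSI}\ge R^{\rm IN}+\frac D2-O(1)\qquad\text{whenever }P\ge c^2\ge N^2,$$
*where $\log N=O_\gamma(D)$.*

*Proof:* See App. E.

At $P=c^2=N^2$, the two capacities thus differ by a positive fraction of $\frac12\log P$.

## V. Conclusion

For fine-grained fading unknown to both terminals, the best coefficient of $D$ in a bound of the form (3) is exactly $\frac13$. We have not optimized $\gamma$, and we do not know whether the term $\epsilon\log\min\{c,V\}$ can be removed. The exact pre-log in Cor. III.3 also remains open.

## Appendix

We write $e(u)=e^{2\pi iu}$ and $\hat\nu(\xi)=\int e(-\xi y)\,d\nu(y)$. Constants in $\lesssim$ may depend on $\epsilon$. Exponents written $O(1)$ are absolute.

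### A. Proof of Th. III.1

Call a measure $\mu$ on $[-1,1]$ *$(K,w)$-regular* if it has density at most $K$ and $\mu(I)\le|I|$ for all intervals with $|I|\ge w$, where $w\le1$. Given a Borel function $x:[1,2]\to\mathbb R$ and $p\ge0$ on $[1,2]$, let $\nu_p$ be the image of $p(s)\,ds\,d\mu(a)$ under $(s,a)\mapsto x(s)+sa$. The following estimate is proved in App. B.

**Proposition A.1.** *There is an absolute integer $\gamma_0$ such that, if $K\ge2$ is a power of two and $\mu$ is $(K,K^{-\gamma_0})$-regular, then for all $x$, $p$ and $L\ge1$,*
$$\int_{|\xi|\le L}|\hat\nu_p|^2\lesssim (KL)^\epsilon K^{1/3}\|p\|_2^2 .$$

**• Capacity outer bound**

For a law $\eta$ and $r>0$, consider the Markov kernel
$$\mathcal P:\ s\mapsto x(s)+sA+Z/r,\qquad s\in[1,2],\quad A\sim\eta,$$
acting on densities. Let $\|\eta\|_r$ be the supremum over $x$ of its $L^2\to L^2$ norm. If the input $S'$ has density $p$ and the output $Y'$ has density $g$, Jensen's inequality gives
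$$h(S')-h(Y')\le2\log\mathbb E\sqrt{g(Y')/p(S')}=2\log\langle\mathcal P\sqrt p,\sqrt g\rangle\le2\log\|\eta\|_r.\tag{4}$$

Let $\Lambda$ be a discrete label such that $(A,\Lambda)$ is independent of $(U,S,Z)$, and let $\eta_\Lambda$ be the conditional law of $A$. We may assume $I(U;S)<\infty$. The objective in (1) equals
$$h(Y)-h(S)+h(S|U)-h(Y|U).$$

Put $B=\lfloor\log|S|\rfloor$, and condition the last two terms further on $(B,\operatorname{sign}S,\Lambda)$. This lowers $h(S|U)$ by at most $H(B)+1=O(1)$ and does not raise $h(Y|U)$. Apply (4) to $S'=2^{-B}|S|$ and $Y'=\operatorname{sign}(S)\,Y/(c2^B)$. Since $h(Y)-\log c\le R^{\rm IN}+O_b(1)$, we get
$$\mathcal C\le R^{\rm IN}+2\,\mathbb E\log\|\eta_\Lambda\|_{c2^B}+O_b(1).\tag{5}$$
This uses only $|A|\le b$.

**• Gap between inner and outer bound**

Take $\gamma=2\gamma_0$. Slice $f$ into
$$f_1=\min\{f,2\},\qquad f_l=\min\{f,2^l\}-\min\{f,2^{l-1}\}\quad(l\ge2).$$
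Set $\mathbb P[\Lambda=l\mid A]=f_l(A)/f(A)$ and $q_l=\int f_l$. Then $\Lambda\le1+\log^+f(A)$, so $\mathbb E\Lambda\le D+O_b(1)$.

A nonzero slice has $2^l\le K^2$. After the rescaling $a\mapsto a/b$ and division by $b^2$, it is therefore $(2^l,2^{-l\gamma_0})$-regular. We claim that
$$\|\eta_l\|_r^2\le C_{\epsilon,b}\,q_l^{-2}\,2^{(1/3+\epsilon)l}\big(1+\min\{r,V^2\}\big)^\epsilon .$$

For the bound with $r$, the noise multiplies $|\hat\nu_p|^2$ by $e^{-4\pi^2\xi^2/r^2}$, and we sum Prop. A.1 over dyadic $L\ge1+r$. For the bound with $V^2$, use Prop. A.1 at $L=1+V^2$. Each slice has variation at most $V$, so $|\hat f_l(\xi)|\le V/|\xi|$ controls the remaining frequencies.

Substituting into (5) gives
$$\mathcal C-R^{\rm IN}\le(\tfrac13+\epsilon)\mathbb E\Lambda+2H(\Lambda)+2\epsilon\log\min\{c,V\}+C_{\epsilon,b}.$$
Comparison with a geometric law gives $H(\Lambda)\le\epsilon\,\mathbb E\Lambda+C_\epsilon$. Renaming $\epsilon$ proves (3). ∎

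### B. Proof of Prop. A.1

Until the last step, $p=1_\Sigma$ for a set $\Sigma\subset[1,2]$, and $\nu=\nu_p$. Regularity gives
$$\nu(\mathbb R)\le2|\Sigma|,\qquad \frac{d\nu}{dy}\le K|\Sigma|,\qquad \nu(I)\le|\Sigma||I|\ \text{ if }|I|\ge w.\tag{6}$$
In particular $\|\nu\|_2^2\le2K|\Sigma|^2$, which settles the case $|\Sigma|\le1/K$.

**• Three standard facts**

*Energy.* Let $\mathcal E_L(\nu)=L\sum_I\nu(I)^2$, summed over the grid intervals of length $1/L$. Comparison with the Fejér kernel gives, for positive $\nu$,
$$\int_{|\xi|\le2L}|\hat\nu|^2\lesssim\mathcal E_L(\nu)\lesssim\int_{|\xi|\le L}|\hat\nu|^2.\tag{7}$$
Translating $\nu$, or moving its mass by $O(1/L)$, changes $\mathcal E_L$ by a bounded factor.

*Multiplicative averages.* If $g\in L^2((0,\infty),dz/z)$ and $E\subset[1,2]$, then for all $z>0$,
$$\int_Eg(sz)\,ds=\int \psi(\zeta)\,e(\zeta\ln z)\,d\zeta,\qquad\|\psi\|_1\le2\|g\|.\tag{8}$$
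Indeed, in the variable $\ln z$ the left side is a convolution of two $L^2$ functions.

*Oscillatory integrals.* Suppose $\varphi'=p_1/p_2$ on an open interval $J$, where $p_1,p_2$ are real polynomials of degree at most five and $0<|p_2|\le H$ on $J$. If $p_1$ has degree $k\ge1$ and leading coefficient $z$, then
$$\Big|\int_Je(\varphi)\Big|\lesssim(H/|z|)^{1/(k+1)}.\tag{9}$$
To see this, delete the points within $\rho$ of the real part of a root of $p_1$. The rest splits into $O(1)$ intervals on which $\varphi'$ is monotone and $|\varphi'|\ge|z|\rho^k/H$. Van der Corput's lemma bounds the integral by $O(\rho+H/(|z|\rho^k))$, and we optimize $\rho$.

**• Pre-coders with large norm contain a pencil**

For $E\subset[1,2]$, define $T_E:L^2[1,4]\to L^2[1,2]$ by
$$T_Ev(\xi)=\int_Ee(-L\xi x(s))\,v(s\xi)\,ds.$$
For $v(\xi)=\sqrt L\,\hat\mu(L\xi)$ we have
$$\|v\|^2\le2K,\qquad\|T_\Sigma v\|^2=\int_L^{2L}|\hat\nu|^2.\tag{10}$$

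The next lemma finds many nearly concurrent lines. It is an analytic relative of the theorems on rich lines in grids in [8].

**Lemma B.1.** *Suppose $0\le x\le1$ and $\|T_E\|>1/K$. Then there are $y$ and $t$, with $|t|\le K^{O(1)}$, such that $|x(s)-y-ts|\le K^{O(1)}/L$ on a subset of $E$ of measure at least $K^{-O(1)}$.*

*Proof.* The kernel of $T_E$ is bounded by one, so its top unit singular vectors $u,v$ are bounded by $2K$. Extend them by zero. The operators
$$\pi_sv(\xi)=\sqrt s\,e(-L\xi x(s))\,v(s\xi)$$
are unitary on $L^2(0,\infty)$. By Cauchy–Schwarz,
$$K^{-2}\le\int_E|\langle\pi_sv,u\rangle|^2ds=\Big\langle\int_E\pi_sv\otimes\pi_s^{-1}u\,ds,\ u\otimes v\Big\rangle .$$
A second application gives
$$K^{-4}\le\iint_{E^2}|\langle\pi_sv,\pi_{s'}v\rangle|\,|\langle\pi_s^{-1}u,\pi_{s'}^{-1}u\rangle|\,ds\,ds'.$$

Both factors are at most one. Hence both are at least $\tau=K^{-4}/2$ on a set of pairs of measure at least $\tau$. Discard the pairs with $|s'/s-1|<\tau/8$, which have measure at most $\tau/2$. By Fubini, we can then fix a ratio $r=s'/s$ for which the remaining $s$ have measure $\gtrsim\tau$.

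Write $x=x(s)$ and $x'=x(rs)$. The two inner products equal
$$\sqrt r\int e\Big(-L\xi\,\frac{x-x'}s\Big)v(\xi)\overline{v(r\xi)}\,d\xi,\qquad
\frac1{\sqrt r}\int e\Big(L\xi\Big(x-\frac{x'}r\Big)\Big)u(\xi)\overline{u(\xi/r)}\,d\xi .$$
These are Fourier transforms of two fixed functions, supported in $[1,4]$ and of $L^2$ norm $O(K)$. By the large sieve inequality, each has modulus at least $\tau$ at no more than $O(K^2/\tau^2)$ one-separated frequencies.

By pigeonholing, there are constants $k_1,k_2=O(1)$ such that, on a set of measure at least $K^{-O(1)}$,
$$x-x'=k_1s+O(1/L),\qquad x-x'/r=k_2+O(1/L).$$
Eliminating $x'$ gives $(r-1)x=rk_2-k_1s+O(1/L)$. Since $|r-1|\ge\tau/8$, the lemma follows. ∎

**• Pencils with centres at a common height**

**Lemma B.2.** *There is an absolute integer $C_1$ with the following property. Let $Q\ge K\ge2$ and $L\ge Q^{C_1}$ be powers of two, and let $\mu$ be $(K,w)$-regular with $w=Q^{-C_1}$. Suppose $x(s)=s\,t(s)$ ranges over an interval of length at most 2, and $t$ takes at most $Q$ values, all in $[-Q,Q]$. Then*
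$$\mathcal E_L(\nu)\lesssim L^\epsilon K^{1/3}|\Sigma|.$$

*Proof.* Put $\delta=1/L$. By (6) we may assume $|\Sigma|\ge1/K$ and $L^\epsilon\le K$. It suffices to prove the bound with $L^{O(\epsilon)}$, which absorbs all logarithmic factors.

*Step 1: reduction to a sparse target set.* Grid intervals with $\nu(I)\le\delta$ contribute at most $2|\Sigma|$ to $\mathcal E_L$. The others fall into $O(\log K)$ dyadic classes according to $\nu(I)$. It is therefore enough to show, for every union $\Omega$ of grid intervals with $|\Omega|\le|\Sigma|/m$, that
$$\theta_0:=\nu(\Omega)/|\Sigma|\lesssim L^{O(\epsilon)}K^{1/6}m^{-1/2}.\tag{11}$$

Since $\theta_0\le\min\{2,K/m\}$, we may assume $1\le m\le K^2$. Errors of size $O(1/K)$ in $\theta_0$ are then harmless. By (6), we may thus restrict $\Omega$ to $K^{-2}\le|y|\le4Q$. We may also discard the grid intervals of length $w$ in which $\Omega$ has density at most $Q^{-3}$.

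After splitting into $O(\log Q)$ further classes, we may assume that $\Omega$ has density in $(\beta/2,\beta]$ in each grid interval of length $w$ that it meets. These intervals have total length at most $2|\Omega|/\beta$, so (6) gives
$$\theta_0\le\frac2{m\beta}.\tag{12}$$

*Step 2: dilating the target.* Define
$$F(a,\lambda)=\frac1{|\Sigma|}\int_\Sigma1_\Omega\big(\lambda s(a+t(s))\big)\,ds,$$
so that $\theta_0=\int F(a,1)\,d\mu(a)$. We claim that, for every interval $J\subset[-1,1]$ and $1\le\lambda\le2$,
$$\Big|\int_JF(a,\lambda)^5da-\int_JF(a,1)^5da\Big|\le Q^{O(1)}(\lambda-1)^{1/5}.\tag{13}$$

Split $\Sigma$ according to the value of $t$, and expand the fifth power. For each choice of $t_1,\dots,t_5$, cut $J$ into at most six intervals $J'$ on which the signs of the $a+t_j$ are constant. Apply (8) to each factor. This expresses $\int_JF(a,\lambda)^5da$ as a superposition of terms
$$e(z\ln\lambda)\int_{J'}e\Big(\sum_{j=1}^5\zeta_j\ln|a+t_j|\Big)da,\qquad z=\sum_j\zeta_j .$$
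The weights do not depend on $\lambda$ and have total mass at most $Q^{O(1)}$.

The derivative of the phase has denominator $\prod_j(a+t_j)$, and the coefficient of $a^4$ in its numerator is $z$. By (9), the integral is $O(Q|z|^{-1/5})$. Since $|e(z\ln\lambda)-1|\lesssim(|z|(\lambda-1))^{1/5}$, (13) follows.

Put $W=2K^2w$. An interval $y\cdot[1,1+W]$ that meets $\Omega$ has length at least $w$, so $\Omega$ has density at most $3\beta$ in it. Hence, for every $a$, the average of $F(a,\lambda)$ over $\lambda\in[1,1+W]$ is at most $3\beta$.

Call the grid intervals of length $\delta$ on the $a$-axis *columns*. Let $M(a)$ be the supremum of $F(a',\lambda)$ over $a'$ in the column of $a$ and $\lambda\in[1,2]$. Partition $[-1,1]$ into intervals $J$ of length $K^{-5}$, and write $\langle\cdot\rangle_J$ for the Lebesgue average on $J$. If $C_1$ is large, averaging (13) over $\lambda\in[1,1+W]$ gives
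$$\langle F(\cdot,1)^5\rangle_J\le3\beta\langle M^4\rangle_J+K^{-6}.$$
Now apply Hölder's inequality on each $J$, using $\mu(J)\le|J|$ and $d\mu\le K\,da$:
$$\theta_0\lesssim(K\beta)^{1/5}\sum_J|J|\,\langle M^4\rangle_J^{1/5}+\frac1K.\tag{14}$$

*Step 3: the incidence bound.* We show that
$$\sum_J|J|\,\langle M^4\rangle_J^{1/5}\lesssim L^{O(\epsilon)}m^{-2/5}.\tag{15}$$
For dyadic $\theta,\sigma\le1$, consider the intervals $J$ in which the fraction of columns with $M>\theta$ lies in $[\sigma,2\sigma)$. Let $\phi\le2$ be their total length. This class contributes $O(\phi(\theta^4\sigma)^{1/5})$ to (15).

As $m^{-2/5}\ge K^{-4/5}$, only the $O(\log^2K)$ classes with $\theta,\phi\ge1/K$ and $\sigma\ge K^{-4}$ matter. For these it suffices to prove
$$\theta^2\sigma^{1/2}\phi\lesssim L^{2\epsilon}/m.\tag{16}$$

Let $\Gamma$ be the union of the columns with $M>\theta$ in these intervals. Then $|\Gamma|\asymp\sigma\phi$, and $|\Gamma\cap I|\lesssim\sigma|I|$ whenever $|I|\ge K^{-5}$. In each column $k$ of $\Gamma$, choose $(a_k,\lambda_k)$ with $F(a_k,\lambda_k)>\theta$. Let $\Gamma_s$ be the union of the columns for which $x(s)+sa_k\in\lambda_k^{-1}\Omega$. Then
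$$\int_\Sigma|\Gamma_s|\,ds\ge\theta|\Gamma||\Sigma|.$$
Removing the $s$ with $|\Gamma_s|<\theta|\Gamma|/2$ loses at most half of this lower bound. By averaging over cosets of $\delta\mathbb Z$, some $\delta$-separated set of the remaining slopes satisfies $\delta\sum_s|\Gamma_s|\ge\theta|\Gamma||\Sigma|/2$.

Shade each of these lines by the $\delta$-balls centred at $(a_k,x(s)+sa_k)$, for the columns $k$ of $\Gamma_s$. The shadings lie in a ball of radius 10, and:

- each has area $\gtrsim\theta\sigma\phi\,\delta$;
- their areas sum to $\gtrsim\theta|\Gamma||\Sigma|$;
- their union has area $\lesssim|\Gamma||\Omega|$, because $\Omega$ is a union of $\delta$-intervals.

Let $\epsilon_1$ be the least multiple of $\epsilon$ with $\delta^{\epsilon_1}<\delta^\epsilon\theta\phi/2$. Then
$$\delta^{\epsilon_1}\ge\delta^{2\epsilon}\theta\phi/2\ge K^{-5}>\delta.$$
Thus $\epsilon<\epsilon_1<1$, and at most $1/\epsilon$ values of $\epsilon_1$ can occur. A tube of length $\delta^{\epsilon_1}$ contains a fraction $O(\delta^{\epsilon_1}/(\theta\phi))=O(\delta^\epsilon)$ of a shading. Th. II.1 therefore gives
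$$|\Gamma||\Omega|\gtrsim\delta^{2\epsilon}(\theta\phi)^{1/2}(\theta\sigma\phi)^{1/2}\,\theta|\Gamma||\Sigma|,$$
which is (16).

*Step 4: conclusion.* By (14) and (15), either $\theta_0\lesssim1/K$ or $\theta_0^5\lesssim L^{O(\epsilon)}K\beta m^{-2}$. In the second case, multiplying by (12) gives
$$\theta_0^6\lesssim L^{O(\epsilon)}Km^{-3}.$$
Both cases imply (11). ∎

**• General pre-coders**

Split $\Sigma$ according to $\lfloor x(s)\rfloor$. The resulting measures have boundedly overlapping supports, so by (7) we may assume $0\le x\le1$. We may also assume $|\Sigma|\ge1/K$.

By (6) and (7), the frequencies $|\xi|\le K^{\gamma_0}$ contribute $O(|\Sigma|)$. It remains to bound (10) for each power of two $L\ge K^{\gamma_0}$.

Repeatedly remove the subsets given by Lemma B.1 until the remainder $E$ has $\|T_E\|\le1/K$. This takes at most $K^{O(1)}$ steps. Subdivide the removed sets and adjust their intercepts. We obtain $n\le K^{O(1)}$ sets $\Sigma_i$ on which
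$$|x(s)-y_i-t_is|\le\frac1{KL},\qquad|t_i|\le K^{O(1)}.$$
Let $T_i$ be the operator on $\Sigma_i$ formed with $y_i+t_is$ in place of $x(s)$. Comparing kernels gives $\|T_\Sigma-\sum_iT_i\|\lesssim1/K$. The error has squared norm $O(1/K)=O(|\Sigma|)$ on the vector $v$ in (10).

By (8),
$$T_iv(\xi)=e(-L\xi y_i)\int\psi_i(\zeta)e(\zeta\ln\xi)\,d\zeta,\qquad\|\psi_i\|_1\lesssim\sqrt K.$$
Applying (9) with $k=1$ yields
$$|\langle T_iv,T_jv\rangle|\lesssim K\,(L|y_i-y_j|)^{-1/2}.$$
Group the indices by $\lfloor y_i/\Delta\rfloor$, where $\Delta=(nK)^4/L$. Pairs from groups that are neither equal nor adjacent contribute $O(1/K)$ in total. Hence, by (7),
$$\int_L^{2L}|\hat\nu|^2\lesssim|\Sigma|+\sum_{\text{groups}}\mathcal E_L(\nu_{\rm group}),$$
where $\nu_{\rm group}$ is formed with the piecewise affine pre-coder.

Translate each group so that $|y_i|\le\Delta$. Let $t(s)$ be $t_i+y_i/s$ rounded to a multiple of $1/L$. Using $s\,t(s)$ as the pre-coder moves mass by $O(1/L)$. The function $t$ takes at most $K^{O(1)}$ values, each of size at most $K^{O(1)}$.

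Lemma B.2 thus applies with $Q=K^{C_2}$ for an absolute integer $C_2$, provided we set $\gamma_0=C_1C_2$. Summing over groups and dyadic frequencies gives, for all $L\ge1$,
$$\int_{|\xi|\le L}|\hat\nu|^2\lesssim L^\epsilon K^{1/3}|\Sigma|.\tag{17}$$

Finally, let $p\ge0$ with $\|p\|_2=1$, and write $p=\int_0^\infty1_{\{p>u\}}\,du$. The set $\{p>u\}$ has measure at most $\min\{1,u^{-2}\}$. Use (17) for $u\le K$ and $\|\nu\|_2\le\sqrt{2K}\,|\Sigma|$ for $u>K$. Minkowski's inequality then proves the proposition, with a loss of $O(\log^2K)\lesssim K^\epsilon$. ∎

### C. Proof of Th. III.2

**• The fading law**

Let $m$ be a large integer, $n\ge10$ an integer, and $N=m^4n^2$. Write $\|\cdot\|$ for the distance to the nearest integer, and put
$$\mathcal B=\{a\in[1,2]:\|n/a-1/m\|\le m^{-2}\}.$$
Let $\mathcal A$ be the union of those components of $\{a>0:\|(N/m)\ln a\|\le1/m\}$ that lie in $\mathcal B$.

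Apart from end pieces, $\mathcal B$ consists of intervals of length $\asymp1/(nm^2)$ at spacing $\asymp1/n$. Within these, $\mathcal A$ consists of intervals of length $\asymp1/N$ at spacing $\asymp m/N$. Hence, for intervals $I\subset[1,2]$ with $|I|\ge10/n$,
$$|\mathcal B\cap I|\asymp m^{-2}|I|,\qquad|\mathcal A\cap I|\asymp m^{-3}|I|.\tag{18}$$

Take $n=m^{\lceil4\gamma\rceil+12}$, and let $A_0$ be uniform on $\mathcal A$. By (18), its standard deviation $\sigma_0$ is bounded below by an absolute constant. Set $A=A_0/\sigma_0$ and $c_0=c/\sigma_0\ge c$, so that $cA=c_0A_0$. Then $A$ is $(b,K,\gamma)$-fine with $b$ absolute and $K\asymp m^3$. Moreover $D=3\log m+O(1)$ and $V\lesssim N$.

**• Capacity inner bound**

We apply Tomlinson–Harashima pre-coding [9] on a logarithmic scale. Let $X_0\sim\mathcal N(0,P/2)$ and let $U_1$ be uniform on $\{0,\dots,m-1\}$, independent of each other and of $S$. Put
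$$j=\big(U_1-\lfloor N\ln|c_0S|\rfloor\big)\bmod m,\qquad t=\frac{jmn}N,\qquad X=X_0+c_0St.$$
Since $0\le t\le N^{-1/2}$ and $P\ge c^2$, the power constraint holds for large $m$.

We have $Y-X_0=c_0S(A_0+t)+Z$. Expanding the logarithm,
$$N\ln|c_0S(A_0+t)|=N\ln|c_0S|+N\ln A_0+\frac{jmn}{A_0}+O(Nt^2).$$
The definitions of $\mathcal A$ and $\mathcal B$ give $N\ln A_0\equiv O(1)$ and $jmn/A_0\equiv j+O(1)$ modulo $m$. The right side is therefore $U_1+O(1)$ modulo $m$.

Because $c_0\ge N$, the noise changes this quantity by at most $2|Z/S|$ when $|Z/S|\le N/2$. Otherwise the same bound holds for the distance modulo $m$, since $m\le N$. Thus $N\ln|Y-X_0|$ estimates $U_1$ modulo $m$ with error $O(1+|Z/S|)$.

The rounded error has a bounded logarithmic moment. Comparison with the law proportional to $(1+|k|)^{-2}$ shows that its entropy is bounded. Hence $H(U_1|Y,X_0)=O(1)$.

With $U=(X_0,U_1)$, (1) gives
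$$\mathcal C\ge I(X_0;Y)+I(U_1;Y|X_0)\ge\tfrac12\log\Big(1+\frac{P/2}{9c_0^2+1}\Big)+\log m-O(1).\tag{19}$$
This is at least $R^{\rm IN}+D/3-O(1)$. ∎

### D. Proof of Cor. III.3

**• Capacity outer bound**

Rescale the law to $[-\frac12,\frac12]$ and smooth it at scale $1/L$. This changes $\mathcal E_L(\nu_p)$ by a bounded factor. The smoothed law has density $O(K)$, where $K\asymp L^{1-d}$ is a power of two. Dividing it by a constant multiple of $K^{\gamma_0(1-d)}$ makes it $(K,K^{-\gamma_0})$-regular. Prop. A.1 gives
$$\int_{|\xi|\le L}|\hat\nu_p|^2\le C\,L^{(1-d)/3+2\gamma_0(1-d)^2+2\epsilon}\|p\|_2^2,$$
where $C$ depends on $\epsilon$ and the law. Sum over dyadic $L$ against the Gaussian factor as in App. A, and apply (5) with constant $\Lambda$.

**• Capacity inner bound**

Start with the uniform law on $[1,2]$. At stage $k$, let $H\ge1$ be the maximum of the current density. Choose $m$ very large, and let $n$ be the least integer with $(nm^2)^{1-d}\ge Hm^2$. Spread the mass of each current interval uniformly over the components of $\mathcal A$ that it contains.

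We take $m$ so large that $\log H\le(\log m)/k$ and that $1/n$ is much smaller than the current intervals. Let $\mu$ be the limit law, and let $N_k$ be the value of $N$ at stage $k$, with $N_0=1$. The new density is $O(Hm^3)$, which is at most $N_k^{1-d}$.

For $1/n\le|I|\le1/N_{k-1}$, (18) gives $\mu(I)\lesssim H|I|\le|I|^d$. For $1/N_k\le|I|\le1/n$, counting components gives
$$\mu(I)\lesssim H\min\{1/n,\ m^2|I|+m^3/N_k\}\lesssim|I|^d.$$
The last step uses the first entry when $|I|\ge1/(nm^2)$ and the second otherwise.

The law $\mu$ is supported in $\mathcal A$ at every stage, which is all that (19) requires. Normalize its variance and take $P=c^2=N_k^2$. Then $\mathcal C\ge\log m-O(1)$, and $\log m/\log N_k\to(1-d)/4$. ∎

### E. Proof of Th. IV.1

Use the parameters and normalization of App. C, with $A_0$ now uniform on $\mathcal B$. By (18), $A$ is $(b,K,\gamma)$-fine with $K\asymp m^2$. Moreover $D=2\log m+O(1)$ and $V\lesssim N$. The set $\mathcal B$ is a projective variant of the lattice examples for the Furstenberg problem [10].

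**• Capacity inner bound with side information**

With $X_0,U_1$ as in App. C, put
$$j=(U_1-\lfloor c_0S\rfloor)\bmod m,\qquad X=X_0+jmn.$$
The second term of $X$ is at most $\sqrt N$, so the power constraint holds. Modulo $m$,
$$\frac{Y-X_0}{A_0}=\frac{jmn}{A_0}+c_0S+\frac Z{A_0}\equiv U_1+O(1+|Z|).$$
As in (19), $\mathcal C_{\rm RCSI}\ge R^{\rm IN}+\log m-O(1)=R^{\rm IN}+D/2-O(1)$.

**• Capacity outer bound without side information**

Let $\eta$ be the law of $A_0$ and $f_0$ its density. Put
$$\Phi(\rho)=\sup_z\int f_0(a)f_0(\rho a+z)\,da.$$
The noiseless output densities for states $s$ and $s'$ have inner product at most $\Phi(s/s')/s'$. Schur's test gives $\|\eta\|_r^2\le\int_{1/2}^2\Phi(\rho)\,d\rho$ for all $r$.

On $[1,2]$, $f_0(a)$ is at most a constant times the Fejér kernel of order $\lfloor m^2/2\rfloor$ evaluated at $n/a-1/m$. Hence
$$\Phi(\rho)\lesssim\sum_{|k|,|k'|\le m^2}\sup_z\Big|\int e\Big(\frac{kn}a+\frac{k'n}{\rho a+z}\Big)da\Big|,$$
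where the integral is over the interval on which both $a$ and $\rho a+z$ lie in $[1,2]$.

The derivative of the phase has denominator $a^2(\rho a+z)^2\le16$. Its quadratic numerator has leading coefficient $-n\rho(k\rho+k')$. By (9), each term with $(k,k')\ne(0,0)$ is $O((n|k\rho+k'|)^{-1/3})$, and its integral in $\rho$ is $O(n^{-1/3})$. Since $n\ge m^{12}$,
$$\|\eta\|_r^2\lesssim1+m^4n^{-1/3}\lesssim1.$$
Applying (5) to $A_0$ and $c_0\asymp c$, with constant $\Lambda$, gives $\mathcal C\le R^{\rm IN}+O(1)$. ∎
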